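# The list size needed to identify a planted clique in an adversarial network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the semirandom planted clique model, a clique of size $k$ is joined to the rest of an $n$-node network at random with probability $q$, and an adversary chooses all other edges. The clique can then only be recovered as one entry of a list. Short lists are known to fail for $k\ll\sqrt n$, which leaves open whether lists of polynomial length restore the logarithmic threshold of the classical model. We show that they do not. For $q=1/2$ and $2\log_2 n\le k\le n^{o(1)}$, every procedure needs $n^{(1/2-o(1))\log n/\log k}$ entries, and for $k=O(\log n)$ the optimal length is $n^{\Theta(\log n)}$. For sparse connections we obtain sharp results. When $q=n^{-\gamma}$ and $k=n^{o(1)}$, the optimal length is $n^{\Phi(\gamma)+o(1)}$ with $\Phi(\gamma)=\sum_{t\ge0}(1-\gamma t)_+$, and restarted greedy search attains it. We also quantify the value of trusted nodes. All lower bounds are unconditional. For $q=1/2$ and $k\gg\log n$, a gap remains between our upper and lower bounds.

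## 1 Introduction

A community of interest usually occupies a small part of a large network, and an analyst can rarely justify a model for everything else. It is therefore natural to ask what can be learned when only the community and its immediate connections are modeled. Feige and Kilian (2001) formalized this question for cliques by handing the remaining edges to an adversary. Since the adversary can plant more cliques, a single answer cannot be expected. Charikar, Steinhardt and Valiant (2017) studied two remedies. In *list-decodable* learning the learner returns several candidates, and in *semi-verified* learning it receives a little trusted data.

Large cliques are well understood. Let $k$ be the clique size and $q=1/2$ the probability of an edge leaving the clique. Efficient recovery with a short list was obtained for $k$ around $n^{2/3}$ by Charikar et al. (2017) and McKenzie, Mehta and Trevisan (2020), and for $k\ge n^{1/2+\epsilon}$ by Buhai, Kothari and Steurer (2023). Błasiok, Buhai, Kothari and Steurer (2024) reached the order $\sqrt n\log^2n$, and Guruswami and Wang (2025) reached $\sqrt{n\log n}$.

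Much less is known for small cliques. Steinhardt (2017) proved that for $k=o(\sqrt n)$, neither one trusted node nor a list of length $O(n/k)$ is enough. His instance, however, has only about $n^{3/2}/k^2$ candidate cliques. The standard upper bound guesses $O(\log n)$ clique nodes and gives a list of length $n^{O(\log n)}$. These bounds leave a basic question open: *does a list of polynomial length, or a constant number of trusted nodes, bring the threshold back to the order $\log n$ of the fully random model?* If so, the statistical cost of robustness would come only from insisting on very short lists.

This paper answers the question in the negative. Our contribution has two parts. First, at $q=1/2$ every clique size $k=n^{o(1)}$ above the classical threshold requires a superpolynomial list, even with a constant number of trusted nodes. To our knowledge, this is the first superpolynomial lower bound on the list length in this model. Second, when $\log k$ is small relative to $\log(1/q)$, we find the optimal exponent of the list length. It is attained by greedy search with random restarts, so unlimited computation cannot improve on the exponent of that algorithm.

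Our lower bounds follow the strategy of Steinhardt (2017): build a network with many interchangeable cliques, and show that the edges leaving any one of them look random. The chain rule and Fourier calculation used for the second step are also adapted from his work. His cliques are lines in a plane. Two nodes determine such a clique, so there can be at most $n^2$ of them. We use symmetric bivariate polynomials instead, whose pairwise consistency is familiar from key distribution (Blom, 1984) and secret sharing (Ben-Or, Goldwasser and Wigderson, 1988). They allow each edge to lie in a very large number of cliques while every outside node has few neighbors in any one of them. For fixed clique sizes, Gowers and Janzer (2021) constructed graphs with many barely overlapping cliques by a geometric method. Here the clique size grows, and the edges leaving a clique must also match a prescribed distribution.

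Section 2 defines the models, the algorithm and the construction. Section 3 states the guarantees, Section 4 evaluates them on examples, and Section 5 describes what remains open. The appendix contains all proofs.

## 2 Methodology

**Notations.** Logarithms are natural, $[k]=\{1,\dots,k\}$ and $x_+=\max\{x,0\}$. We write $a\simeq b$ when $a/b$ is bounded above and below by positive constants. Throughout,
$$n\ge3,\qquad \frac1n\le q\le\frac12,\qquad \tau=\frac{\log n}{\log(1/q)},\qquad 2\tau\le k\le n .$$
The lower limit on $k$ is, to first order, the clique number of the Erdős–Rényi graph $G(n,q)$. For $m>0$, $Q>1$ and an integer $s\ge0$, let
$$\Psi_s(m,Q)=\prod_{t\ge s}\max\{1,\;m/Q^t\}.$$
This quantity is nondecreasing in $m$ and nonincreasing in $Q$. Comparing a sum with an integral gives, for $m\ge1$,
$$\frac{\log^2m}{2\log Q}\le\log\Psi_0(m,Q)\le\frac{\log^2m}{2\log Q}+\log m. \tag{1}$$

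### 2.1 Two semirandom models

**Definition 1 (The random-cut model).** A uniformly random set $S\subset[n]$ of size $k$ is made a clique. Each pair with exactly one end in $S$ is an edge independently with probability $q$. These edges form the *cut*. An adversary sees $S$ and the cut, and chooses all edges outside $S$.

**Definition 2 (The deletion model).** The network is generated as in Definition 1, but the adversary may also delete cut edges.

The first model is the one in Steinhardt (2017) and Błasiok et al. (2024). The second is that of Feige and Kilian (2001).

The learner knows $n,k,q$. It receives the network $G$ and $s<k$ *trusted nodes*, sampled from $S$ uniformly without replacement after the adversary has acted. Let $L_s$ be the smallest $L$ such that some randomized procedure, returning at most $L$ sets, includes $S$ with probability at least $1/2$ against every adversary in the random-cut model. Let $L_s'$ be the same quantity in the deletion model. No limit is placed on computation, and $L_s\le L_s'$.

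### 2.2 Greedy search for list recovery

The upper bound uses the classical greedy rule for random graphs (Grimmett and McDiarmid, 1975), with restarts.

**Algorithm 1 (Restarted greedy search).**
*Input:* the network, $k$, the trusted nodes and a number of restarts $R$.

1. Start from the set of trusted nodes.
2. Add a uniformly random node adjacent to all current nodes. Continue until there are $k$ nodes or no such node exists.
3. Run Steps 1 and 2 independently $R$ times, and return all resulting sets of size $k$.

Each run takes $O(nk)$ operations.

### 2.3 A network of interchangeable cliques

Let $K$ be a finite field, and let $\{0\}\ne W\subseteq U$ be finite vector spaces over $K$. Fix $r\ge1$ and vectors $c_1,\dots,c_k$ that span $K^r$. Put
$$X=U^{r-1}\times W,\qquad Q=|U|,\qquad m=|X|,\qquad x(i)=\sum_{l=1}^rc_{il}x_l\in U\quad(x\in X).$$
Define a graph $H$ on $[k]\times X$ by joining distinct nodes $(i,x)$ and $(j,y)$ exactly when
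$$x(j)=y(i). \tag{2}$$
Let $\mathcal Z$ be the group of symmetric $r\times r$ arrays with entries in $U$ whose last row has entries in $W$. For $Z\in\mathcal Z$, define
$$T_Z=\{(i,Zc_i):i\in[k]\}.$$
Since $c_j^{\top}Zc_i=c_i^{\top}Zc_j$, every $T_Z$ is a clique. The number of these cliques is
$$|\mathcal Z|=Q^{r(r-1)/2}|W|^r=\Psi_0(m,Q).$$

Our main choice is the *polynomial design* $c_i=(1,a_i,\dots,a_i^{r-1})$, with distinct $a_i\in K$. A label $x$ is then a polynomial, and $Z$ is a symmetric bivariate polynomial. The logarithm of the number of nodes grows linearly in $r$, while the logarithm of the number of cliques grows quadratically. A node outside $T_Z$ has at most $r-1$ neighbors in it, so random edges can conceal these connections. The subspace $W$ interpolates between consecutive values of $r$, which is needed for exact exponents.

## 3 Theoretical properties

We begin with an upper bound that holds in both models, and then give lower bounds for each model in turn.

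**Theorem 1.** *In the deletion model, Algorithm 1 with $R=\lceil2e^{20\tau}\Psi_s(2n/k,1/q)\rceil$ includes $S$ in its list with probability at least $1/2$. Hence*
$$L_s\le L_s'\le3e^{20\tau}\,\Psi_s(2n/k,\,1/q).$$

The product has a simple meaning. After $t$ correct choices, about $nq^t$ outside nodes compete with the remaining clique nodes.

### 3.1 Theory under the random-cut model

The first lower bound has the same form as Theorem 1. Its arguments differ only by powers of $k$ and one logarithm.

**Theorem 2.** *For all admissible $n,k,q,s$,*
$$L_s\ge\frac14\,\Psi_s\!\left(\frac{n}{11000\,k^3\log n},\;\frac{2k^2}{q}\right).$$

**Corollary 1.** *Fix $\gamma\in(0,1]$ and $s\ge0$. If $q=n^{-\gamma}$ and $k=n^{o(1)}$, then both $L_s$ and $L_s'$ equal*
$$n^{\sum_{t\ge s}(1-\gamma t)_+\,+\,o(1)} .$$

To illustrate, take $\gamma=1/4$. With $0,1,2,3,4$ trusted nodes, the optimal exponents are $5/2,\ 3/2,\ 3/4,\ 1/4,\ 0$.

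For denser cuts, the exponent diverges. The next result uses random vectors $c_i$, which permit a smaller field.

**Theorem 3.** *Suppose $\log(k/q)=o(\log n)$ and $s$ is fixed. Let $D=q^{-1}\max\{1,k/\log n\}$. For sufficiently large $n$,*
$$\log L_s\ge0.4\,\frac{\log^2n}{\log(20D)} .$$
*If in addition $D\to\infty$, then*
$$\log L_s\ge\Big(\frac12-o(1)\Big)\frac{\log^2n}{\log D}.$$

**Corollary 2.** *Let $k=n^{o(1)}$ and fix $s$. The following statements hold for both $L_s$ and $L_s'$.*

1. *The list length is polynomial in $n$ if and only if $q\le n^{-\Omega(1)}$.*
2. *If $q=1/2$, the list length is at least $n^{(1/2-o(1))\log n/\log k}$. If also $k=O(\log n)$, it is $n^{\Theta(\log n)}$.*
3. *If $q\to0$, $q=n^{-o(1)}$ and $k\le q^{-o(1)}\log n$, the list length is $n^{(1/2+o(1))\tau}$.*

Part 2 answers the question in the introduction. In the fully random model, a clique of size $100\log_2n$ is identified uniquely. In the semirandom model it requires a quasi-polynomial list. Since a procedure must write its list down, the bound also applies to running time, with no complexity assumption.

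### 3.2 Theory under the deletion model

Deletions allow the adversary to reproduce $H$ exactly. This gives sharp results for larger cliques.

**Theorem 4.** *Let $K$ be a finite field with $|K|\ge k$. Let $Q$ and $m$ be positive integer powers of $|K|$ with $Q\ge1/q$ and $64km\le n$. Then*
$$L_s'\ge\tfrac14\Psi_s(m,Q).$$

**Corollary 3.** *Suppose $k\le1/q$.*

1. *If $q=n^{-o(1)}$, then $L_0'=n^{(1/2+o(1))\tau}$.*
2. *Fix an integer $d\ge1$ and a constant $A$. If $64\cdot2^dkq^{-d}\le n\le Akq^{-d}$, then for $0\le s\le d$,*
$$L_s'\simeq q^{-(d-s)(d-s+1)/2},$$
*with constants depending only on $d$ and $A$.*

For instance, take $k=1/q$ in Part 2. The clique has polynomial size $k\simeq n^{1/(d+1)}$, and the optimal list length is $n^{d/2}$ up to a constant factor.

Finally, the lower bounds do not depend on asking for $S$ exactly. Suppose it is enough to list a $k$-set that shares $\epsilon k$ nodes with $S$, where $0<\epsilon\le1$. If $k>6\tau/\epsilon^2$, Theorems 2 and 4 remain valid after multiplying their right-hand sides by $\epsilon/2$; see Lemma 1.

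## 4 Examples

Consider the standard setting $q=1/2$ with $k=\lceil n^\kappa\rceil$. Take a field of size $Q\in[2k,4k)$ and $m=Q^r$. Then our lower bounds have order $n^{\kappa r(r+1)/2}$. In the random-cut model, Theorem 5(a) of the appendix allows any fixed integer $r<1/\kappa-2$. In the deletion model, Theorem 4 allows $r<1/\kappa-1$.

**Table 1.** Exponents of $n$ in lower bounds on the list length, for $q=1/2$ and no trusted nodes.

| $\kappa$ | Instance of Steinhardt (2017) | Random-cut model | Deletion model |
|---|---|---|---|
| 0.15 | 1.20 | 1.50 | 2.25 |
| 0.10 | 1.30 | 2.80 | 3.60 |
| 0.05 | 1.40 | 7.65 | 8.55 |
| 0.01 | 1.48 | 47.53 | 48.51 |

The earlier exponent stays below $3/2$, whereas the new ones grow like $1/(2\kappa)$. In particular, every fixed polynomial list length fails for some clique size that is a positive power of $n$.

## 5 Discussion

We have shown that polynomial lists do not restore the classical threshold in the semirandom planted clique model. For subpolynomial cliques, we have characterized when such lists suffice. For sparse cuts, we have identified the optimal exponent and its dependence on the number of trusted nodes.

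The analysis is not tight everywhere. At $q=1/2$ with $k\gg\log n$, our bounds on the logarithm of the list length differ by a factor of order $\log(k/\log n)$. In particular, they do not decide whether a polynomial list exists for every fixed $\kappa>0$ when $k=n^\kappa$. Our results also concern identification of the planted clique. They do not bound the cost of finding an arbitrary clique of size $k$.

## Appendix A. Proofs

### A.1 Proof of the upper bound

*Proof of Theorem 1.* Let $v_1,\dots,v_k$ be a uniform ordering of $S$ whose first $s$ entries are the trusted nodes. Let $X_t$ count the nodes outside $S$ that are adjacent to all of $v_1,\dots,v_t$ before deletions. Put
$$y_t=\frac{X_t}{k-t},\qquad \mu_t=\frac{nq^t}{k-t}.$$
Then $\mathbb Ey_t\le\mu_t$. Since $nq^\tau=1$ and $q\le1/2$,
$$\sum_{t<k}\min\{1,\mu_t\}\le\sum_{t\ge0}\min\{1,nq^t\}\le\tau+3. \tag{3}$$

Let $\mathcal F$ be generated by $S$, the original cut, $G$ and the trusted nodes. Let $p$ be the probability, given $\mathcal F$, that one run returns $S$. After choosing $v_1,\dots,v_t$, the run has at most $k-t+X_t$ options. Summing over the $(k-s)!$ orders of the remaining clique nodes gives
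$$p\ge\mathbb E\Big[\prod_{t=s}^{k-1}(1+y_t)^{-1}\,\Big|\,\mathcal F\Big].$$
Apply Jensen's inequality and the bound $\log(1+y)\le\log(1+\mu)+y/(1+\mu)$. This yields
$$-\log p\le\sum_{t=s}^{k-1}\log(1+\mu_t)+Y,\qquad Y=\sum_{t=s}^{k-1}\frac{\mathbb E[y_t\mid\mathcal F]}{1+\mu_t}.$$
By (3), $\mathbb EY\le\tau+3$. Hence $Y\le4(\tau+3)$ with probability at least $3/4$.

Next, $1+\mu\le\max\{1,\mu\}\,e^{\min\{1,\mu\}}$. For $t\le k/2$ we have $\mu_t\le2nq^t/k$. For $t>k/2\ge\tau$ we have $\mu_t\le1$. Therefore
$$\prod_{t=s}^{k-1}(1+\mu_t)\le e^{\tau+3}\,\Psi_s(2n/k,1/q).$$
Since $\tau\ge1$, we have $5(\tau+3)\le20\tau$. Thus $Rp\ge2$ with probability at least $3/4$. The algorithm succeeds with probability at least $\frac34(1-e^{-2})>\frac12$. ∎

### A.2 Preparation for the lower bounds

Suppose $km\le n$, and pad $H$ with isolated nodes until it has $n$ nodes. Let $G_0$ be this padded graph, possibly with independent random edges added. Added edges have one common probability for pairs inside $[k]\times X$, and another common probability for all other pairs.

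Independently draw a uniform $Z\in\mathcal Z$ and a uniform bijection $\pi$ from the nodes to $[n]$. Let $\nu$ be the law of
$$(G,S)=(\pi(G_0),\pi(T_Z)).$$
The map $(i,x)\mapsto(i,x+Zc_i)$ preserves (2), so it preserves the law of $G_0$. It also sends $T_0$ to $T_Z$. Hence fixing $Z=0$ gives the same law $\nu$.

We use two designs.

* **The polynomial design.** Let $|K|\ge k$, and let $Q\ge1/q$ and $m\le n$ be positive integer powers of $|K|$. Choose $r$ with $Q^{r-1}<m\le Q^r$, and take $|W|=m/Q^{r-1}$. Then $r\le\lceil\tau\rceil\le2\tau\le k$, so the Vandermonde vectors $c_i$ span $K^r$.
* **The scalar design.** Here $U=W=K$ and $m=Q^r$, and the $c_i$ are any spanning vectors.

In the polynomial design, interpolation shows that the linear map $x\mapsto(x(i))_{i\in I}$ is onto $U^I$ when $|I|\le r-1$. It is injective when $|I|\ge r$. Consequently,
$$N_I:=\#\{x\ne0:\ x(i)=0\text{ for all }i\in I\}=mQ^{-|I|}-e_I,\qquad e_I=\min\{1,mQ^{-|I|}\}. \tag{4}$$

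**Lemma 1.** *For either design, suppose an adversary produces a law of $(G,S)$ within total variation distance $1/4$ of $\nu$. Then any procedure that succeeds with probability at least $1/2$ needs a list of length at least $\Psi_s(m,Q)/4$.*

*For the polynomial design with $k>3r/\epsilon^2$, listing a $k$-set that shares $\epsilon k$ nodes with $S$ requires length at least $\epsilon\Psi_s(m,Q)/8$.*

*Proof.* The sets $T_Z$ are distinct because the $c_i$ span. The claims are trivial when $s\ge r$, so let $s<r$.

Under $\nu$, reveal $G_0$, $\pi$ and the trusted nodes. The trusted nodes specify a set $I\subset[k]$ of size $s$ and the labels $Zc_i$ for $i\in I$. Given this information, $Z$ is uniform on a coset of
$$\mathcal Z_I=\{Z\in\mathcal Z:Zc_i=0\text{ for all }i\in I\}.$$
We claim that $|\mathcal Z_I|\ge\Psi_s(m,Q)$.

In the polynomial design, the trusted labels satisfy (2) pairwise. Given the first $t$ labels, the next has prescribed values at $t$ points, so it has $m/Q^t$ possibilities. Thus there are at most $\prod_{t<s}m/Q^t$ cosets. Since $|\mathcal Z|=\prod_{t<r}m/Q^t$, the claim follows.

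In the scalar design, $\mathcal Z_I$ is the space of symmetric bilinear forms on a quotient of $K^r$ of dimension at least $r-s$. Its size is at least $Q^{(r-s)(r-s+1)/2}=\Psi_s(m,Q)$.

A list of length $L$ therefore contains $S$ with $\nu$-probability at most $L/\Psi_s(m,Q)$. Against the adversary, this probability increases by at most $1/4$. This proves the first statement.

For the second, distinct cliques of the polynomial design share at most $r-1$ nodes. Suppose a $k$-set shared $\epsilon k$ nodes with each of $J=\lceil2/\epsilon\rceil$ of them. Inclusion–exclusion would give
$$k\ge J\epsilon k-\binom J2r\ge2k-3r/\epsilon^2>k,$$
which is impossible. Each list entry thus accounts for at most $2/\epsilon$ cliques, and the same argument applies. ∎

The next lemma compares shuffled independent observations with an i.i.d. sample.

**Lemma 2.** *Let $P_1,\dots,P_N$ be distributions on a finite set, with densities $1+f_1,\dots,1+f_N$ relative to $P_0$. Draw one observation from each independently, and present them in uniformly random order. If $P$ is the resulting law, then*
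$$\mathrm{KL}(P\,\|\,P_0^{\otimes N})\le\frac1N\Big\|\sum_vf_v\Big\|^2+\frac{1+\log N}N\sum_v\|f_v\|^2,$$
*where the norms are those of $L^2(P_0)$.*

*Proof.* Apply the chain rule. By convexity, each term can only increase if we also condition on the indices of the earlier observations.

When $\ell$ observations remain, their indices form a uniform $\ell$-subset $B$ of $[N]$. The next observation has density $1+\ell^{-1}\sum_{v\in B}f_v$. Its divergence from $P_0$ is at most its $\chi^2$ divergence, which is $\ell^{-2}\|\sum_{v\in B}f_v\|^2$.

One index lies in $B$ with probability $p_1=\ell/N$, and two distinct indices do so with probability $p_2\le\ell^2/N^2$. Hence
$$\mathbb E\Big\|\sum_{v\in B}f_v\Big\|^2=p_2\Big\|\sum_vf_v\Big\|^2+(p_1-p_2)\sum_v\|f_v\|^2 .$$
Divide by $\ell^2$ and sum over $\ell=1,\dots,N$. ∎

### A.3 Proofs under the random-cut model

Theorems 2 and 3 both follow from the next statement.

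**Theorem 5.** *Let $Q\ge2/q$ and $\lambda=k/(qQ)$. Then $L_s\ge\Psi_s(m,Q)/4$ under either of the following conditions.*

*(a) $Q$ and $m$ are positive integer powers of the size of a field with at least $k$ elements, and $n\ge100k^2m\,e^{4\lambda}\log n$.*

*(b) $Q$ is a prime power, $m=Q^r$ for an integer $r\ge1$, and $n\ge200k^2Qm\,e^{\lambda}\log n$.*

*Proof.* Define $q'\ge0$ by $1-q=(1-q')(1-1/Q)$. Form $G_0$ by adding edges with probability $q'$ inside $[k]\times X$, and with probability $q$ elsewhere.

The adversary samples the edges outside $S$ from their conditional law under $\nu$, given $S$ and the cut. It acts arbitrarily if that conditional law is undefined. The distance between its output law and $\nu$ equals the distance between the two laws of $S$ and the cut. By Pinsker's inequality and Lemma 1, it suffices to bound the corresponding KL divergence by $1/25$.

*Reduction to two sums.* Take $Z=0$ and condition on the restriction of $\pi$ to $T_0$. Each outside node contributes a column in $\{0,1\}^k$ to the cut. These columns are generated independently and then put in uniformly random order.

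A padding node has column law $P_0=\mathrm{Ber}(q)^{\otimes k}$. For a node $(j,x)$ with $x\ne0$, put $b_i(x)=\mathbf 1\{x(i)=0\}$. By (2), its column has independent entries with means
$$q'+(1-q')b_i(x)=q+(1-q')\big(b_i(x)-1/Q\big).$$
Let $1+f_x$ be its density relative to $P_0$. Multiplying the inner products of the $k$ Bernoulli densities gives
$$1+\langle f_x,f_y\rangle=\prod_{i=1}^k\Big[1+\theta\big(b_i(x)-\tfrac1Q\big)\big(b_i(y)-\tfrac1Q\big)\Big],\qquad \theta=\frac{1-q}{q(1-1/Q)^2}\le\frac1q. \tag{5}$$
The bound on $\theta$ uses $(1-1/Q)^2\ge1-2/Q\ge1-q$.

Define
$$A_1=\Big\|\sum_{x\ne0}f_x\Big\|^2,\qquad A_2=\sum_{x\ne0}\|f_x\|^2.$$
Each $x\ne0$ occurs for $k$ values of $j$, and $n-k\ge n/2$. Lemma 2 therefore bounds the divergence by
$$\Delta=\frac2n\big(k^2A_1+2kA_2\log n\big). \tag{6}$$

*Case (a).* Use the polynomial design. Expanding (5),
$$A_1=\sum_{\emptyset\ne J\subseteq[k]}\theta^{|J|}h_J^2,\qquad h_J=\sum_{x\ne0}\prod_{i\in J}\big(b_i(x)-\tfrac1Q\big)=\sum_{I\subseteq J}\big(-\tfrac1Q\big)^{|J|-|I|}N_I .$$
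Substitute (4). The terms $mQ^{-|I|}$ cancel because $J$ is nonempty. Since $e_I\le\sqrt m\,Q^{-|I|/2}$,
$$|h_J|\le\sqrt m\,\big(Q^{-1}+Q^{-1/2}\big)^{|J|}\le\sqrt m\,(4/Q)^{|J|/2}.$$
Thus $A_1\le m(1+4\theta/Q)^k\le me^{4\lambda}$.

For $A_2$, use $(b_i-1/Q)^2\le Q^{-2}+b_i$ and $N_I\le mQ^{-|I|}$ in (5). This gives
$$A_2\le\sum_{I\subseteq[k]}\theta^{|I|}\Big(1+\frac\theta{Q^2}\Big)^{k-|I|}N_I\le m\Big(1+\frac\theta{Q^2}+\frac\theta Q\Big)^k\le me^{2\lambda}.$$
As $k\ge2$ and $\log n\ge1$, equation (6) yields
$$\Delta\le\frac{4k^2me^{4\lambda}\log n}{n}\le\frac1{25}.$$

*Case (b).* Use the scalar design, with $c_1,\dots,c_k$ drawn independently and uniformly from $K^r$.

If nonzero $x$ and $y$ are not proportional, then $x(i)$ and $y(i)$ are independent and uniform. By (5), $\mathbb E\langle f_x,f_y\rangle=0$. If they are proportional, then $b_i(x)=b_i(y)$, and
$$\mathbb E\langle f_x,f_y\rangle\le(1+\theta/Q)^k\le e^\lambda.$$
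Hence $\mathbb EA_1\le Qme^\lambda$ and $\mathbb EA_2\le me^\lambda$. It follows that
$$\mathbb E\Delta\le\frac{4k^2Qme^\lambda\log n}n\le\frac1{50}.$$
By Markov's inequality, $\Delta\le1/25$ with probability at least $1/2$.

The hypothesis gives $Q^{r+1}\le n$, so $r+1\le\tau\le k$. A union bound over nonzero linear forms shows that the $c_i$ fail to span with probability at most $Q^{r-k}\le1/Q\le1/4$. Some spanning choice therefore has $\Delta\le1/25$, and we fix that choice. ∎

*Proof of Theorem 2.* We may assume $n>11000k^3\log n$, since otherwise the bound is $1/4$. Let $|K|$ be the power of two in $[k,2k)$. Let $Q$ be the smallest power of $|K|$ that is at least $k/q$. Then $2/q\le Q\le2k^2/q$ and $\lambda\le1$.

Let $m$ be the largest power of $|K|$ not exceeding $n/(100e^4k^2\log n)$. Since $200e^4<11000$, we have $m\ge|K|$ and $m\ge n/(11000k^3\log n)$. Apply Theorem 5(a) and the monotonicity of $\Psi_s$. ∎

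*Proof of Corollary 1.* Here $\tau=1/\gamma$ is fixed. In both Theorem 1 and Theorem 2, the arguments of $\Psi_s$ are $n^{1+o(1)}$ and $n^{\gamma+o(1)}$. Only boundedly many factors exceed one, and the factor with index $t$ is $n^{(1-\gamma t)_++o(1)}$. ∎

*Proof of Theorem 3.* Let $Q$ be the power of two in $[10D,20D)$. Then $Q\ge2/q$, $\log Q=o(\log n)$, and
$$\lambda\le\frac{D\log n}{Q}\le0.1\log n.$$
Let $r$ be the largest integer allowed by Theorem 5(b). Then $r\log Q\ge(0.9-o(1))\log n$, and in particular $r\to\infty$. Therefore
$$\log L_s\ge\tfrac12(r-s)^2\log Q-\log4\ge(0.405-o(1))\frac{\log^2n}{\log(20D)}.$$

If $D\to\infty$, take instead the power of two $Q\in[D\log D,\,2D\log D)$. Then $\lambda=o(\log n)$ and $\log Q=(1+o(1))\log D$. Now $r\log Q=(1-o(1))\log n$, and the same calculation gives the second bound. ∎

*Proof of Corollary 2.* Theorem 1 and (1) give
$$\log L_s'\le\tfrac12\tau\log n+\log n+20\tau+\log3. \tag{7}$$

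For Part 1, bounded $\tau$ gives a polynomial list by (7). If $\tau\to\infty$ along a subsequence, then $\log(k/q)=o(\log n)$ along it, and Theorem 3 gives a superpolynomial lower bound.

For Part 2, we have $20D\le k$ for large $n$. Along any subsequence with $D\to\infty$, the second bound of Theorem 3 gives the first claim. Along any subsequence with bounded $D$, the first bound gives the stronger estimate $\log L_s=\Omega(\log^2n)$. Every subsequence has a further subsequence of one of these two types, so the first claim holds. If $k=O(\log n)$, then $D$ is bounded, and (7) supplies the matching upper bound.

For Part 3, $D\to\infty$ and $\log D=(1+o(1))\log(1/q)$. Since $\tau\to\infty$, the second bound of Theorem 3 matches (7). ∎

### A.4 Proofs under the deletion model

*Proof of Theorem 4.* Use the polynomial design with no added edges. The adversary first identifies $S$ with $T_0$ by a uniformly random bijection. It then retains each cut edge independently with probability $1/(qQ)$, so that the cut has i.i.d. $\mathrm{Ber}(1/Q)$ entries.

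The *pattern* of an outside node is the set $B\subseteq[k]$ of its neighbors in the clique. By (4), $H$ has no outside node with a pattern of size at least $r$. For $|B|\le r-1$, the number of its outside nodes with pattern $B$ is at most
$$d_B=kmQ^{-|B|}.$$
Note that $d_B\ge k|W|\ge2k$.

In the thinned cut, the number of nodes with pattern exactly $B$ is binomial. Since $Q\ge k\ge2$, its mean is
$$(n-k)\,Q^{-|B|}(1-1/Q)^{k-|B|}\ge\frac n8\,Q^{-|B|}\ge8d_B.$$
A binomial variable with mean $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$. This count is therefore below $d_B$ with probability at most $e^{-2k}$. A union bound shows that all required patterns have enough copies, except with probability at most $2^ke^{-2k}<1/4$.

When there are enough copies, the adversary extends its identification to a bijection $\pi$ from the nodes of the padded graph to $[n]$. It chooses uniformly among the bijections that send each outside node of $H$ to a node with the same pattern. It deletes all cut edges at the images of the padding nodes, and sets the edges outside $S$ to agree with $\pi(H)$. These actions are allowed by Definition 2.

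The whole procedure is invariant under permutations of $[n]$. Conditional on there being enough copies, $\pi$ is therefore uniform, and $(G,S)$ has law exactly $\nu$. Lemma 1 completes the proof. ∎

*Proof of Corollary 3.* Let $|K|=Q$ be the power of two in $[1/q,2/q)$. Then $Q\ge k$.

For Part 1, $1/q\ge k\ge2\tau\to\infty$, so $\log Q=(1+o(1))\log(1/q)$. The largest power $m$ of $Q$ with $64km\le n$ satisfies $m=n^{1-o(1)}$. Theorem 4 and (1) give $\log L_0'\ge(1/2-o(1))\tau\log n$, which matches (7).

For Part 2, take $m=Q^d$, so that $64km\le n$. Theorem 4 gives
$$L_s'\ge\tfrac14\,q^{-(d-s)(d-s+1)/2}.$$
For the upper bound, $\tau\le d+1+\log_2A$, and
$$\Psi_s(2n/k,1/q)\le\prod_{t\ge s}\max\{1,2Aq^{t-d}\}\le(2A)^{d+1+\log_2(2A)}\,q^{-(d-s)(d-s+1)/2}.$$
Theorem 1 now gives the result. ∎
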